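# On the stationarity of objective functions in blind separation of dependent sources: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2012, Caiafa showed that, under regularity assumptions, the probability density function (pdf) of a unit-variance mixture is stationary at a source, for every value of its argument, exactly when the sources obey the *linear conditional expectation (LCE)* law with respect to that source. This article obtains both directions, for any number of sources, from one elementary identity: the derivative of the mean of a triangular function of the mixture. The only regularity needed is continuity of the mixture pdf and of its derivatives in the mixing coefficients. No joint pdf, Lagrange multiplier or Fourier transform is used. Stationarity of the *Shannon entropy* (SE), the *non-Gaussianity* (NG) measure and the *generic absolute (GA) moments* follows when, as in the original work, they may be differentiated under the integral sign. The original statements use the words "local extremum" for a point of zero derivative. An example shows that they are false if a true maximum or minimum is required.

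**Keywords:** Blind source separation (BSS), Dependent component analysis (DCA), Linear conditional expectation (LCE), Objective functions, Stationary points

## Introduction

In blind source separation (BSS), one observes $\mathbf{x}=\mathbf{A}\mathbf{s}$ and tries to recover the entries of $\mathbf{s}$ without knowing $\mathbf{A}$. If $\mathbf{A}$ has full column rank, the linear combinations of the observations are exactly the mixtures

$$X=\alpha_1S_1+\cdots+\alpha_nS_n \tag{1}$$

of the source variables. A common strategy is to move through the unit-variance mixtures until the derivative of an objective function vanishes. For this to work, the sources must be among the stationary points.

Independent sources are the subject of independent component analysis [1]. For dependent sources with zero mean and unit variance, Caiafa [2] identified the relevant condition. It is the *LCE law with respect to* $S_k$:

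$$E[S_i\,|\,S_k]=\rho_iS_k\quad\text{for all } i,\qquad \rho_i=E[S_iS_k]. \tag{2}$$

His main result ([2], Lemma 2) states that, for sufficiently regular pdfs, (2) is equivalent to stationarity of the whole mixture pdf at $S_k$. His theorems on the SE and the GA moments ([2], Theorems 4 and 5) are its consequences. We give a short, self-contained proof of these three results.

After fixing the assumptions and discussing earlier work, we prove one lemma and deduce the results from it. We then examine some particular cases. Appendix 1 checks that the setting of [2] is covered.

### Notation and assumptions

The sources $S_1,\dots,S_n$ have zero mean and unit variance. We fix $k$, put $S=S_k$, and let $\mathbf{e}$ be the $k$th coordinate vector, so that $X=S$ at $\boldsymbol\alpha=\mathbf{e}$. For an event $B$, we write $E[V;B]=E[V\mathbf{1}_B]$. Our regularity assumption is:

**(R)** For $\boldsymbol\alpha$ near $\mathbf{e}$, the mixture (1) has a pdf $f(x;\boldsymbol\alpha)$. Both $f$ and $\nabla_{\boldsymbol\alpha}f$ are continuous in a neighborhood of $\mathbb{R}\times\{\mathbf{e}\}$.

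A *path* is a continuously differentiable curve $\boldsymbol\alpha(\tau)$ with $\boldsymbol\alpha(0)=\mathbf{e}$ whose mixtures $X_\tau$ all have unit variance. Along a path we write

$$V=\frac{dX_\tau}{d\tau}\Big|_{\tau=0}=\sum_i\alpha_i'(0)S_i,\qquad \dot f(x)=\frac{d}{d\tau}f(x;\boldsymbol\alpha(\tau))\Big|_{\tau=0}.$$

A function of $\boldsymbol\alpha$ is *stationary at* $S$ if its derivative at $\tau=0$ vanishes along every path. The variance constraint has the nonzero gradient $2(\rho_1,\dots,\rho_n)$ at $\mathbf{e}$, so this is the same as the condition in Equation (19) of [2], which is called a "local extremum" there.

### Relationship with previous works and new contributions

The proof in [2] writes $f$ as an $(n-1)$-fold integral of the joint pdf. It computes two kinds of partial derivatives, introduces and eliminates a Lagrange multiplier depending on $x$, and integrates the resulting differential equation. Caiafa and Kuruoglu [3] later treated the absolute moments of a mixture of two LCE sources.

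Three other methods lead to closely related statements.

- Linear regression has a classical description by derivatives of the joint characteristic function [4,5]. Deducing the present equivalence in that way takes Fourier uniqueness twice, once for the description itself and once to return to the pdf. It also takes a differentiation under an integral over the whole line.
- Tasche [6] expresses the derivatives of the distribution function and of the quantiles of (1) by conditional expectations. Like [2], he starts from an integral formula, built on a conditional density of one source given the others.
- Ribot, Seigal and Zwiernik ([7], Theorem 2.3) and Mesters et al. ([8], Proposition 3.11) characterize constant and linear conditional means through cumulants and moments. Their converses use a finite moment generating function and an approximation argument.

Two of our ingredients are standard. Differentiating the mean of a test function gives the weak form of the continuity equation ([9], Chapter 8), and the residual $S_i-\rho_iS$ is the usual one of linear regression (see, for example, [8]). The contribution here is to combine them using *triangular* test functions. Narrow triangles give sufficiency, and triangles with one long side give necessity. No formula for $f$ is needed, no transform has to be inverted, and no differential equation has to be solved.

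## Detection of stationarity by triangular functions

For $a<b<c$, let $T=T_{a,b,c}$ vanish outside $(a,c)$, equal $1$ at $b$, and be linear on $[a,b]$ and on $[b,c]$.

**Lemma 1. (Triangle identity):** *Under (R), along every path and for all $a<b<c$,*

$$\int T(x)\,\dot f(x)\,dx=\frac{E[V;\,a<S<b]}{b-a}-\frac{E[V;\,b<S<c]}{c-b}. \tag{3}$$

*Proof.* Differentiate

$$\int_a^c T(x)f(x;\boldsymbol\alpha(\tau))\,dx=E[T(X_\tau)]$$

at $\tau=0$. By (R) and the compactness of $[a,c]$, the left side gives $\int T\dot f$. On the right, the difference quotients are bounded by a constant times $\sum_i|S_i|$, because $T$ is Lipschitz. They tend almost surely to $VT'(S)$, because $S$ has a pdf and so avoids $a,b,c$. Dominated convergence gives $E[VT'(S)]$, which is the right side of (3). □

## Dependent sources case

**Theorem 1. (Stationarity of the pdf, $n$ sources):** *Under (R), the pdf $f(x;\boldsymbol\alpha)$ is stationary at $S$ for every $x$ if and only if the LCE law (2) holds.*

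*Proof.* Assume (2) and take any path. Differentiating $E[X_\tau^2]=1$ gives $E[VS]=0$. Since $V$ is a linear combination of the sources, (2) gives

$$E[V\,|\,S]=E[VS]\,S=0.$$

By (3), $\int T\dot f=0$ for every triangle. Thus $\dot f$ cannot be positive, or negative, throughout any interval. Being continuous, it vanishes everywhere.

Conversely, assume stationarity and fix $i$. The residual $V=S_i-\rho_iS$ is uncorrelated with $S$, so

$$X_\tau=\frac{S+\tau V}{\sqrt{1+\tau^2E[V^2]}}$$

defines a path with derivative $V$. Along it, the left side of (3) is zero. The last term of (3) is at most $E|V|/(c-b)$ in absolute value, so letting $c\to\infty$ gives

$$E[V;\,a<S<b]=0\quad\text{for all } a<b.$$

A finite signed measure on the line is determined by its values on intervals. Hence $E[V\,|\,S]=0$, which is (2). □

Let $\phi$ be the standard Gaussian pdf. The objective functions studied in [2] are

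$$g_{SE}=-\int f\log f\,dx,\qquad g_{NG}=\int(f-\phi)^2\,dx,\qquad \mu_\beta=\int|x|^\beta f\,dx. \tag{4}$$

The differentiation hypothesis in the next theorem is a standing assumption of [2].

**Theorem 2. (Stationarity of the SE, the NG measure and the GA moments):** *Assume (R) and (2). Suppose that, along a path, one of the integrals (4) is finite and may be differentiated under the integral sign at $\tau=0$. Then its derivative there is zero.*

*Proof.* By Theorem 1, $\dot f=0$, so the integrand has zero derivative by the chain rule. This leaves only the SE at points where $f(x;\mathbf{e})=0$. There $-f\log f$ is zero at $\tau=0$ and nonnegative for small $\tau$, so its derivative, which is assumed to exist, is zero too. □

Applying Theorem 1 to each $k$ gives Lemma 2 of [2]. Theorem 2 with $n=2$ contains Theorems 4 and 5 of [2].

## Some particular cases

(1) *Independent sources.* Here (2) holds with $\rho_i=0$ for $i\ne k$, also after changing the signs of sources. Lemma 1 and Theorems 2 and 3 of [2] therefore need no separate argument.

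(2) *Sources with a linear constraint.* Material abundances in spectral unmixing satisfy a linear relation, so they have no joint pdf on $\mathbb{R}^n$. Whenever (R) holds, the proofs above apply to them without first eliminating a source.

(3) *A stationary point that is not an extremum.* This example shows that "stationary" cannot be replaced by "local maximum or minimum" in either theorem. Let $h(x)=\pi^{-1/2}e^{-x^2}$ and, for small $\varepsilon>0$, put

$$p(s_1,s_2)=\phi(s_1)\phi(s_2)+\varepsilon\left[(\partial_1^2+\partial_2^2)^3+\partial_1^3\partial_2^3\right]h(s_1)h(s_2).$$

The perturbation is $\varepsilon$ times a polynomial times $e^{-s_1^2-s_2^2}$. For small $\varepsilon$, the ratio of $p$ to $\phi(s_1)\phi(s_2)$ therefore lies between $1/2$ and $3/2$. By integration by parts, the perturbation changes no moment of order below six. So $p$ is the pdf of two uncorrelated sources with zero mean and unit variance.

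We have $\int s_1p\,ds_1=0$, because $\int s\,h'''(s)\,ds=0$ and the other terms of $p$ are even in $s_1$. By symmetry, the LCE law holds with respect to both sources.

The unit-variance mixtures are $S_1\sin\theta+S_2\cos\theta$. Use the rotated coordinates $x=s_1\sin\theta+s_2\cos\theta$ and $y=s_1\cos\theta-s_2\sin\theta$. Both Gaussian products keep their form, and integration in $y$ removes every term containing $\partial_y$. The mixture pdf is thus

$$f(x;\theta)=\phi(x)+\lambda(\theta)\,h^{(6)}(x),\qquad \lambda(\theta)=\varepsilon\,(1+\sin^3\theta\cos^3\theta). \tag{5}$$

Smoothness, Gaussian decay and the bounds $\phi/2\le f\le3\phi/2$ give all the regularity assumed above.

On $|\theta|\le\pi/4$, the function $\lambda$ is positive and strictly increasing. Hence the following quantities are all strictly monotone in $\theta$ on that interval:

- $f(x;\theta)$, for every $x$ except the six zeros of $h^{(6)}$;
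- the GA moment $\mu_6=15+720\lambda$;
- the NG measure $g_{NG}=\lambda^2\int(h^{(6)})^2dx$;
- the SE. Indeed, it is strictly concave in $\lambda\in[0,9\varepsilon/8]$, and it is largest at $\lambda=0$ because the Gaussian maximizes entropy at fixed variance.

None of them has a maximum or a minimum at the separation point $\theta=0$.

## Conclusions and discussion

Under (R), both directions of the equivalence between the LCE law and stationarity of the mixture pdf can be read from identity (3). Its left side sees the change in the pdf, and its right side sees the conditional mean of the perturbation. The results for objective functions then follow from the chain rule whenever differentiation under the integral sign is allowed.

The LCE law is a first-order condition. Whether a source is a maximum, a minimum or neither depends on further information, such as the second derivatives computed separately in [2]. Example (3) shows that the last possibility occurs even for smooth, positive pdfs.

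## Appendix 1

We check that the setting of [2] is covered. Take $k=n$. There, the sources have a joint pdf $p$, and

$$f(x;\boldsymbol\alpha)=\frac1{\alpha_n}\int p\Big(s_1,\dots,s_{n-1},\frac{x-\sum_{i<n}\alpha_is_i}{\alpha_n}\Big)\,ds_1\cdots ds_{n-1}. \tag{6}$$

Every integrand differentiated in a parameter is assumed in [2] to be continuous, together with its derivative, and both are assumed to have integrable bounds independent of the parameter. If these bounds are locally uniform in $(x,\boldsymbol\alpha)$, dominated convergence gives (R).

One could also read the assumption more weakly, for each $x$ separately. Then $f(x;\cdot)$ is continuously differentiable near $\mathbf{e}$ for each $x$. Also, $\nabla_{\boldsymbol\alpha}f(\cdot\,;\mathbf{e})$ is continuous, by the same assumption applied to the $x$-derivatives in Equations (21) and (22) of [2].

This is still enough. For $x$ near $x_0\neq0$, formula (6) gives

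$$f(x;\boldsymbol\alpha)=\frac{x_0}{x}\,f\Big(x_0;\frac{x_0}{x}\boldsymbol\alpha\Big).$$

So the continuity in (R) holds away from $x=0$, and (3) holds whenever $0\notin[a,c]$. In the sufficiency proof we obtain $\dot f(x)=0$ for $x\ne0$, and then at $x=0$ by continuity. In the necessity proof we let $c\to\infty$ for triangles on the positive half-line, and $a\to-\infty$ for triangles on the negative half-line. Since $P(S=0)=0$, we again obtain $E[V\,|\,S]=0$. The proof of Theorem 2 is unchanged.
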